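\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}[theorem]{Statement}
\newtheorem{question}[theorem]{Question}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On sum of squares obstructions in fixed matrix size for coefficients related to the Bessis-Moussa-Villani Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $m$ and $r$ be even with $6\le r\le m-6$. The coefficient of $t^r$ in $\tr((A+tB)^m)$ is known to be non-negative for real symmetric $A$ and $B$. We prove that already for $6\times6$ matrices it is not a sum of squares of polynomials in the entries, provided that $m\ne14$ and neither of $r$ and $m-r$ divides the other. Without these two provisos, we prove that for $9\times9$ matrices it has no positive semidefinite Gram matrix with non-negative entries. We also find all even exponents for which a question of Kim, Miller, and Zinnel on such Gram matrices has a positive answer in every matrix size.
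\end{abstract}

\section{Introduction}

A conjecture made by Bessis, Moussa, and Villani in 1975 (see~\cite{BMV}), and proved by Stahl (see~\cite{Stahl}), asserts that $t\mapsto\tr(\exp(A-tB))$ is the Laplace transform of a positive measure whenever $A$ is Hermitian and $B$ is positive semidefinite. Lieb and Seiringer (see~\cite{LS}) showed that it is equivalent to the following:

\begin{statement}\label{st:LS}
If $A$ and $B$ are positive semidefinite, then every coefficient of $\tr((A+tB)^m)$ is non-negative.
\end{statement}

By Hillar's descent theorem (see~\cite{Hillar}), it suffices in each matrix size to treat the coefficient of $t^r$ along one sequence of pairs $(m,r)$ in which both $r$ and $m-r$ tend to infinity. This prompted a search for algebraic certificates. Hillar and Johnson (see~\cite{HJ}) settled $(m,r)=(6,3)$ for $3\times3$ matrices by computing with the entries. Later work used non-commuting letters. Let $S_{m,r}(A,B)$ denote the sum of the words with $m-r$ letters $A$ and $r$ letters $B$, and call two polynomials cyclically equivalent if they differ by a sum of commutators. H\"agele~\cite{Haegele}, Klep and Schweighofer~\cite{KS}, and Burgdorf~\cite{Burgdorf} found pairs $(m,r)$ for which $S_{m,r}(X^2,Y^2)$ is cyclically equivalent to a sum of Hermitian squares. Landweber and Speer~\cite{Landweber}, Collins, Dykema, and Torres-Ayala~\cite{CDTA}, and Cafuta, Klep, and Povh~\cite{CKP} then showed that there are too few such pairs for descent.

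In~\cite{CDTA}, Collins, Dykema, and Torres-Ayala asked whether the following variant holds:

\begin{statement}\label{st:CDTA}
If $A$ and $B$ are symmetric and $m$ and $r$ are even, then the coefficient of $t^r$ in $\tr((A+tB)^m)$ is non-negative.
\end{statement}

It does. Hein\"avaara (see~\cite[Theorem~1.4]{Heinavaara}) constructed a positive measure $\mu$ on the plane with $\tr((A+tB)^m)=m(m+1)\int(x+ty)^m\,d\mu(x,y)$ for even $m>0$, and $x^{m-r}y^r\ge0$. What remains is the question of certificates.

Kim, Miller, and Zinnel (see~\cite{KMZ}) proposed going back to commuting variables. They wrote the coefficient as a sum of squares in the entries of $n\times n$ matrices for $(m,r)=(4,2)$, and for $(m,r)=(8,4)$ when $A$ is diagonal and $n\le5$. Green and Kim (see~\cite{GK}) added the case $(6,2)$. The case $(8,4)$ is significant because $S_{8,4}(A,B)$ is not cyclically equivalent to a sum of Hermitian squares in $A$ and $B$ (see~\cite[Proposition~3.8]{CDTA}). It suggests that in a fixed size the commuting variables could get around the non-commutative obstructions. The Gram matrices in~\cite{KMZ} count the terms of the expanded trace, which led the authors to ask:

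\begin{question}[{\cite[Question~4.1]{KMZ}}]\label{q:KMZ}
Let $m\ge r\ge0$ be even. For symmetric $n\times n$ matrices, can the coefficient of $t^r$ in $\tr((A+tB)^m)$ be written as $z^TQz$, with $z$ a vector of monomials in the entries and $Q$ a positive semidefinite matrix of non-negative integers whose sum is $\binom mr n^m$?
\end{question}

We show that this approach meets obstructions at matrix sizes that do not depend on $m$. Under the hypotheses of Theorem~\ref{th:six}, which exclude mainly the pairs where one of $r$ and $m-r$ divides the other, there is no sum of squares of any kind for $n=6$. Theorem~\ref{th:squares} is a counterpart for Statement~\ref{st:LS}. Theorem~\ref{th:nine} gives a negative answer to Question~\ref{q:KMZ} at $n=9$ for all even $6\le r\le m-6$, and Theorem~\ref{th:all} lists the exponents for which the answer is positive for every $n$.

The five relations that produce our main contradiction come from the non-commutative argument in~\cite[Proposition~2.4]{CDTA}. Our contribution is to show that a commutative certificate of size six must obey them. For this we combine a Newton polytope argument in the manner of Reznick (see~\cite{Reznick}) with the invariance of the trace under rotations.

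\section{Background and Summary of Results}\label{sec:background}

The entries $a_{ij}=a_{ji}$ and $b_{ij}=b_{ji}$ of the symmetric $n\times n$ matrices $A$ and $B$ are commuting variables, and $F_{m,r,n}$ is the coefficient of $t^r$ in $\tr((A+tB)^m)$. Exchanging $A$ and $B$ exchanges $r$ and $m-r$. Setting the last row and column to zero turns a sum of squares for size $n$ into one for size $n-1$, and it preserves non-negativity of the Gram matrix. In Section~\ref{sec:six} we prove:

\begin{theorem}\label{th:six}
Let $m$ and $r$ be even with $6\le r\le m-6$ and $m\ne14$, and suppose that neither of $r$ and $m-r$ divides the other. If $n\ge6$, then $F_{m,r,n}$ is not a sum of squares of polynomials.
\end{theorem}

The same proof applies to positive semidefinite matrices, with no condition on parity:

\begin{theorem}\label{th:squares}
Let $m$ and $r$ be positive integers with $5d\le r\le m-5d$, where $d=\gcd(m,r)$. If $n\ge6$, then the coefficient of $t^r$ in $\tr((X^2+tY^2)^m)$ is not a sum of squares of polynomials in the entries of the symmetric $n\times n$ matrices $X$ and $Y$.
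\end{theorem}

For the Gram matrices of Question~\ref{q:KMZ} no arithmetic hypothesis is needed. The next two theorems are proved in Sections~\ref{sec:nine} and~\ref{sec:all}.

\begin{theorem}\label{th:nine}
Let $m$ and $r$ be even with $6\le r\le m-6$, and let $n\ge9$. There is no vector $z$ of monomials and positive semidefinite matrix $Q$ with non-negative real entries such that $F_{m,r,n}=z^TQz$.
\end{theorem}

\begin{theorem}\label{th:all}
Let $m\ge2$ and $0\le r\le m$ be even, and put $r_0=\min(r,m-r)$.
\begin{enumerate}
\item[(a)] Question~\ref{q:KMZ} has a positive answer for every $n$ if and only if $r_0\le2$, or $r_0=4$ and $m\equiv2\pmod4$.
\item[(b)] If $r_0\ge6$ and $m\ne14$, then $F_{m,r,n}$ is not a sum of squares once $n$ is sufficiently large in terms of $m$.
\end{enumerate}
\end{theorem}

The \emph{type} of a monomial is the pair consisting of its degree in the $a$ variables and its degree in the $b$ variables. We regard a monomial as a graph on the indices occurring in it: each factor $a_{ij}$ or $b_{ij}$ with $i\ne j$ is an \emph{edge}, and each factor $a_{ii}$ or $b_{ii}$ is an \emph{$a$-loop} or a \emph{$b$-loop}. In a \emph{path monomial} the edges form a simple path with at least one edge, and in a \emph{cycle monomial} they form a simple cycle with at least three edges. In both cases we require that all loops lie on the path or cycle and that no vertex carries both kinds of loop.

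The terms of $F_{m,r,n}$, before collecting, correspond to the \emph{necklaces} of~\cite{KMZ}. These are closed walks of $m$ steps on $\{1,\dots,n\}$ with a marked starting step, in which $r$ steps are labeled $b$ and the others $a$.

\begin{lemma}\label{lem:count}
Let $w$ have type $(m-r,r)$. The coefficient of $w$ in $F_{m,r,n}/m$ is $0$ if $w$ is disconnected and $2$ if $w$ is a cycle monomial. If $w=u^2$ for a path monomial $u$ with $e_x$ loops at each interior vertex $x$, then it is $\prod_x(2e_x+1)$.
\end{lemma}

\begin{proof}
A necklace is connected. A necklace for a cycle monomial goes around once, in one of two directions, and uses all loops at a vertex during its only visit. A necklace for $u^2$ goes from one end of the path to the other and back, dividing the $2e_x$ loops at $x$ between two visits. In both cases some directed edge is used exactly once, so the $m$ choices of starting step give distinct necklaces.
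\end{proof}

A \emph{certificate} for a polynomial $f$ is a polynomial $G=\sum_u g(u)\,u$ with coefficients $g(u)$ in a real Euclidean space such that $f=\|G\|^2$. One exists exactly when $f$ is a sum of squares. We abbreviate $\ip{g(u)}{g(v)}$ to $\ip uv$. If $c(w)$ is the coefficient of $w$ in $f$, then
\begin{equation}\label{eq:gram}
\sum_{uv=w}\ip uv=c(w),
\end{equation}
where the sum is over ordered pairs of monomials. We call $G$ \emph{non-negative} if $\ip uv\ge0$ for all $u$ and $v$. A matrix $Q$ as in Theorem~\ref{th:nine} would give a non-negative certificate for $F_{m,r,n}/m$: merge any repeated entries of $z$, and write $Q/m$ as the Gram matrix of a family of vectors.

\section{Proofs of Theorems~\ref{th:six} and~\ref{th:squares}}\label{sec:six}

Both theorems follow from Proposition~\ref{prop:main}. We state it in Section~\ref{sec:defs} and give an example in Section~\ref{sec:example}. Sections~\ref{sec:lemmas} and~\ref{sec:coeffs} contain its proof, and Section~\ref{sec:deduce} checks its hypotheses.

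\subsection{Definitions of the relevant monomials}\label{sec:defs}

Fix positive integers $k,l,\sigma,\tau$. Write $k/l=\kappa/\lambda$ in lowest terms, and assume
\begin{equation}\label{eq:hyp}
\kappa>2\sigma,\qquad \lambda>\tau,\qquad k>4\sigma,\qquad l>2\tau.
\end{equation}
For distinct indices $i,p,q,j$, and for $0<\alpha<k$ and $2\le\beta<l$, put
\[
E_{ij}=a_{ii}^{k}\,b_{ij}\,b_{jj}^{l-1},\qquad
M_{ipqj}(\alpha,\beta)=a_{ii}^{k-\alpha}\,b_{ip}\,b_{pp}^{\beta-2}\,b_{pq}\,a_{qq}^{\alpha}\,b_{qj}\,b_{jj}^{l-\beta-1}.
\]
These are path monomials of type $(k,l)$. Read from $i$ to $j$, they spell $A^kB^l$ and $A^{k-\alpha}B^\beta A^\alpha B^{l-\beta}$. We need three cases of the second:
\[
P_{ipqj}=M_{ipqj}(2\sigma,\,l-\tau),\qquad
R_{ipqj}=M_{ipqj}(k-\sigma,\,2\tau),\qquad
T_{ipqj}=M_{ipqj}(k-\sigma,\,l-\tau).
\]
For $\sigma=\tau=1$, the words spelled by $E,P,R,T$ are the words $u_1,\dots,u_4$ in the proof of~\cite[Proposition~2.4]{CDTA}.

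\begin{proposition}\label{prop:main}
Assume~\eqref{eq:hyp} and let $n\ge6$. Let $f$ be the trace of a real linear combination of words with $2k$ letters $A$ and $2l$ letters $B$. Suppose that for all distinct $i,j,p,q,p',q'$ the coefficient of $E_{ij}^2$ in $f$ is $1$, and the coefficient of each of the cycle monomials
\[
E_{ij}P_{ipqj},\qquad E_{ij}R_{ipqj},\qquad P_{ipqj}P_{ip'q'j},\qquad T_{ipqj}T_{ip'q'j}
\]
is $2$. Then $f$ is not a sum of squares.
\end{proposition}

\subsection{An example}\label{sec:example}

The first case of Theorem~\ref{th:six} is $(m,r)=(16,6)$, where $k=5$, $l=3$, and $\sigma=\tau=1$. Here
\[
P_{1234}=a_{11}^3b_{12}b_{23}a_{33}^2b_{34},\qquad
R_{1654}=a_{11}b_{16}b_{65}a_{55}^4b_{54},\qquad
T_{3216}=a_{33}b_{32}b_{21}a_{11}^4b_{16}.
\]
The monomial in Figure~\ref{fig:hex} has coefficient $32$ in $F_{16,6,6}$. It can be halved along each of its three diameters. We will see that in any sum of squares, two of the diameters contribute $32$ each and the third contributes a non-negative amount.

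\begin{figure}[hbt]
\begin{center}
\begin{tikzpicture}
\foreach \i/\ang in {1/150,2/90,3/30,4/-30,5/-90,6/-150}
  \node[circle,draw,inner sep=2pt] (v\i) at (\ang:1.3) {$\i$};
\draw (v1)--(v2)--(v3)--(v4)--(v5)--(v6)--(v1);
\draw[dashed] (v1)--(v4) (v2)--(v5) (v3)--(v6);
\node at (150:2) {$a_{11}^4$};
\node at (30:2) {$a_{33}^2$};
\node at (-90:1.9) {$a_{55}^4$};
\end{tikzpicture}
\caption{The monomial $a_{11}^4a_{33}^2a_{55}^4\,b_{12}b_{23}b_{34}b_{45}b_{56}b_{61}$ and its three diameters}\label{fig:hex}
\end{center}
\end{figure}

\subsection{Two properties of every certificate}\label{sec:lemmas}

Suppose that $G$ is a certificate for the polynomial $f$ of Proposition~\ref{prop:main}.

\begin{lemma}\label{lem:components}
If $g(u)\ne0$, then $u$ has type $(k,l)$, and the type of every connected component of $u$ is a positive integer multiple of $(\kappa,\lambda)$. In particular, every component has $a$-degree greater than $2\sigma$ and $b$-degree greater than $\tau$.
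\end{lemma}

\begin{proof}
A Laurent polynomial in $\rho$ that is bounded on $(0,\infty)$ is constant. Since $\|\rho^{-k}G(\rho A,B)\|^2=f(A,B)$, every monomial of $G$ has $a$-degree $k$. In the same way, it has $b$-degree $l$.

Now take a component of $u$, of type $(\alpha,\beta)$. Restrict to block diagonal matrices $A=A'\oplus A''$ and $B=B'\oplus B''$ whose first block is indexed by the vertices of this component. On such matrices $f$ is the sum of the traces over the two blocks, so it does not change when $(A',B')$ is replaced by $(\rho^lA',\rho^{-k}B')$. Thus $G$ stays bounded under this substitution, and therefore it does not change either. The monomial $u$ survives the restriction and is multiplied by $\rho^{l\alpha-k\beta}$. Hence $l\alpha=k\beta$.
\end{proof}

The second lemma says that a certificate cannot distinguish between certain parallel paths.

\begin{lemma}\label{lem:parallel}
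If $i,j,p,q,p',q'$ are distinct, then $g(P_{ipqj})=g(P_{ip'q'j})$ and $g(T_{ipqj})=g(T_{ip'q'j})$.
\end{lemma}

\begin{proof}
Let $u$ be $P_{ipqj}$ or $T_{ipqj}$, let $x\in\{p,q\}$, and let $x'$ be an index not occurring in $u$. Let $u'$ be $u$ with $x$ replaced by $x'$. It suffices to prove $g(u)=g(u')$, since two such replacements take $(p,q)$ to $(p',q')$.

Write $u=\bar u\,b_{yx}\,z_{xx}^e\,b_{xy'}$, where $y$ and $y'$ are the neighbors of $x$, the letter $z$ stands for $a$ or $b$, and $\bar u$ does not involve $x$. For $0\le h\le e$, the monomial
\[
u_h=\bar u\;b_{yx}\,z_{xx}^{h}\;z_{x'x'}^{e-h}\,b_{x'y'}
\]
has two components, one containing $i$ and the other containing $j$. If $u=P_{ipqj}$, the component of $j$ has $a$-degree at most $2\sigma$. If $u=T_{ipqj}$ and $x=p$, the component of $i$ has $a$-degree $\sigma$. If $u=T_{ipqj}$ and $x=q$, the component of $j$ has $b$-degree $\tau$. By Lemma~\ref{lem:components}, no $u_h$ occurs in any certificate for $f$.

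Restrict to the pairs $(A,B)$ whose only non-zero entries are the variables of $\bar u$, the two equal entries $z_{xx}=z_{x'x'}=\zeta$, and the entries of
\[
\xi=(b_{yx},b_{yx'}),\qquad \eta=(b_{xy'},b_{x'y'}).
\]
Let $\Phi(\xi,\eta)$ be the part of the coefficient of $\bar u\zeta^e$ in the restricted $G$ that is linear in each of $\xi$ and $\eta$. This is a vector-valued bilinear form on $\mathbb R^2$. Let $\epsilon_1,\epsilon_2$ be the standard basis. Loops at an otherwise isolated vertex are excluded by Lemma~\ref{lem:components}, so
\[
\Phi(\epsilon_1,\epsilon_1)=g(u),\qquad \Phi(\epsilon_2,\epsilon_2)=g(u'),\qquad \Phi(\epsilon_1,\epsilon_2)=\sum_{h}g(u_h)=0.
\]

Let $O$ be an orthogonal transformation of the coordinates $x,x'$ that fixes the other coordinates. Since $f$ is a trace, $G(OAO^T,OBO^T)$ is another certificate for $f$. Conjugation by $O$ preserves our family of pairs, fixing $\bar u$ and $\zeta$ and sending $(\xi,\eta)$ to $(O\xi,O\eta)$. The bilinear form of the new certificate is therefore $\Phi(O\xi,O\eta)$. As no $u_h$ occurs in the new certificate either, $\Phi(O\epsilon_1,O\epsilon_2)=0$. So $\Phi$ vanishes on every pair of orthogonal vectors, and
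\[
0=\Phi(\epsilon_1+\epsilon_2,\epsilon_1-\epsilon_2)=\Phi(\epsilon_1,\epsilon_1)-\Phi(\epsilon_2,\epsilon_2)=g(u)-g(u').\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:coeffs}

We apply~\eqref{eq:gram} to the five monomials in the proposition. Only factorizations $w=uv$ with $g(u)\ne0$ and $g(v)\ne0$ matter. By Lemma~\ref{lem:components}, neither factor has a component consisting of loops at a single vertex.

Suppose $w$ is a cycle monomial. Cut the cycle at every vertex where an edge of $u$ meets an edge of $v$. This produces a positive even number of arcs. Together with their loops, these arcs are the components of $u$ and $v$, and we call them \emph{pieces}. A vertex lies in at most two pieces, and each piece has $a$-degree greater than $2\sigma$ and $b$-degree greater than $\tau$. Whenever we find below that there are just two cuts, one cut vertex carries no $b$-loops and the other carries no $a$-loops. The cuts then determine $\{u,v\}$, because both factors have type $(k,l)$.

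\begin{enumerate}
\item Let $w=E_{ij}^2$. Each factor contains one of the two edges, so both are $E_{ij}$. Hence
\begin{equation}\label{eq:EE}
\|g(E_{ij})\|^2=1.
\end{equation}

\item Let $w=E_{ij}M_{ipqj}(\alpha,\beta)$, where the second factor is $P_{ipqj}$ or $R_{ipqj}$. If there were four pieces, each would have one edge. In the case of $P$, the piece $pq$ would have $a$-degree at most $2\sigma$. In the case of $R$, the $b$-degrees of the pieces $ip$ and $pq$ would add up to $2\tau$. Both are impossible, so there are two pieces. A factor avoiding $i$ has $a$-degree at most $\alpha<k$, and a factor avoiding $j$ has $b$-degree at most $\beta<l$. So the cuts are $i$ and $j$, and
\begin{equation}\label{eq:EP}
\ip{E_{ij}}{P_{ipqj}}=\ip{E_{ij}}{R_{ipqj}}=1.
\end{equation}

\item Let $w=P_{1234}P_{1654}$. The pieces avoiding vertex $1$ have total $a$-degree at most $4\sigma$, so there is at most one of them. Hence there are at most three pieces, and so exactly two. Both contain vertex $1$, because $4\sigma<k$. An arc that starts at $1$ and has at most two edges has $b$-degree at most $l-\tau<l$, so the other cut is at $4$. Thus $\ip{P_{1234}}{P_{1654}}=1$, and $\|g(P_{1234})\|^2=1$ by Lemma~\ref{lem:parallel}. Together with~\eqref{eq:EE} and~\eqref{eq:EP} this gives $\|g(P_{1234})-g(E_{14})\|^2=0$. The labels of the vertices played no role, so
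\begin{equation}\label{eq:rigid}
g(P_{ipqj})=g(E_{ij})\quad\text{for all distinct } i,p,q,j.
\end{equation}

\item Let $w=T_{3216}T_{3456}$. Vertices $1$ and $5$ carry $k-\sigma$ $a$-loops each, and vertex $3$ carries $2\sigma$. So every piece contains $1$ or $5$. If there were more than two pieces, there would be exactly four, with cuts at $1$ and $5$ and no piece containing both. Then $6$ would be a cut, and the $b$-degrees of the pieces $56$ and $61$ would add up to $2\tau$. This is impossible, so there are two pieces.

Each piece contains at least two odd vertices, since no vertex carries $k$ $a$-loops. An arc with two edges between odd vertices has $b$-degree $l-\tau$ or $2\tau$, and both are less than $l$. So each piece has three edges. The three diameters of the hexagon give
\begin{equation}\label{eq:hexagon}
\ip{P_{1234}}{R_{1654}}+\ip{P_{5432}}{R_{5612}}+\ip{T_{3216}}{T_{3456}}=1.
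\end{equation}
\end{enumerate}

By~\eqref{eq:rigid} and~\eqref{eq:EP}, the first two terms of~\eqref{eq:hexagon} equal $1$. By Lemma~\ref{lem:parallel}, the third is $\|g(T_{3216})\|^2$. Hence $\|g(T_{3216})\|^2=-1$, which is absurd. \qed

\subsection{Checking the hypotheses}\label{sec:deduce}

\begin{proof}[Proof of Theorem~\ref{th:six}]
Put $k=(m-r)/2$ and $l=r/2$. After exchanging $A$ and $B$ if necessary, $k>l\ge3$. Since $l$ does not divide $k$, we have $\kappa>\lambda\ge2$. Since $m\ne14$, we have $k\ge5$. So~\eqref{eq:hyp} holds with $\sigma=\tau=1$. By Lemma~\ref{lem:count}, Proposition~\ref{prop:main} applies to $f=F_{m,r,n}/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:squares}]
Rename $X$ and $Y$ as $A$ and $B$, and let $f=\tr(S_{m,r}(A^2,B^2))/m$. Put $k=m-r$ and $l=r$, so that $\kappa,\lambda\ge5$. If $d=1$, we may exchange the letters so that $k$ is odd. If $d\ge2$, then $k\ge10$. Choose $\sigma,\tau\in\{1,2\}$ with $\sigma\equiv k$ and $\tau\equiv l\pmod2$. Then~\eqref{eq:hyp} holds.

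In the closed walks for the five monomials of Proposition~\ref{prop:main}, the maximal runs of equal letters have lengths among
\[
2k,\quad 2k-2\sigma,\quad 2k-4\sigma,\quad k\pm\sigma,\quad 2\sigma,\quad 2l,\quad 2l-2\tau,\quad l\pm\tau,\quad 2\tau.
\]
All of these are even. So exactly $m$ of the $2m$ starting steps of such a walk give a word in $A^2$ and $B^2$. Counting as in Lemma~\ref{lem:count}, the five coefficients are $1,2,2,2,2$, and the proposition applies.
\end{proof}

\section{Proof of Theorem~\ref{th:nine}}\label{sec:nine}

When one of $r$ and $m-r$ divides the other, Lemma~\ref{lem:components} no longer excludes the disconnected monomials used in Lemma~\ref{lem:parallel}. For a non-negative certificate we replace that lemma with an induction on the number of loops. The induction reaches only about half as many loops as $P$ has, and for this reason we use a longer cycle.

Put $k=(m-r)/2\ge3$ and $l=r/2\ge3$, and suppose that $G$ is a non-negative certificate for $F_{m,r,n}/m$. If $g(u)\ne0$, then $c(u^2)\ge\ip uu>0$ by~\eqref{eq:gram}. Hence $u$ is connected and has type $(k,l)$.

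\subsection{Two lemmas on paths}

Define $E_{ij}$ as in Section~\ref{sec:defs}. Call a path monomial of type $(k,l)$ from $i$ to $j$ \emph{proper} if it has at least two edges, there is an $a$-loop at $i$, there is no $a$-loop at $j$, and the edge at $j$ is a $b$ variable.

\begin{lemma}\label{lem:proper}
We have $\ip{E_{ij}}{E_{ij}}=1$, and $\ip{E_{ij}}{u}=1$ for every proper path monomial $u$ from $i$ to $j$.
\end{lemma}

\begin{proof}
A connected factor of $E_{ij}^2$ of type $(k,l)$ contains an edge. So the only factorization that contributes to~\eqref{eq:gram} is $E_{ij}\cdot E_{ij}$, and Lemma~\ref{lem:count} gives the first claim.

The product $E_{ij}u$ is a cycle monomial. A factor avoiding $i$ has $a$-degree less than $k$, and a factor avoiding $j$ has $b$-degree less than $l$. So in a contributing factorization both factors contain $i$ and $j$. Being connected, they are the two arcs between these vertices, and their types force them to be $E_{ij}$ and $u$. Thus $2\ip{E_{ij}}u=2$.
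\end{proof}

\begin{lemma}\label{lem:half}
Let $u_s=\bar u\,b_{yy}^s\,b_{jj}^{2h-s}$, for $0\le s\le2h$, be proper path monomials from $i$ to $j$, where $y$ is an interior vertex and $\bar u$ has no loops at interior vertices. Then $g(u_h)=g(E_{ij})$.
\end{lemma}

\begin{proof}
Put $\delta_s=g(u_s)-g(E_{ij})$. By Lemma~\ref{lem:proper}, each $\delta_s$ is orthogonal to the unit vector $g(E_{ij})$. For $s\le h$, Lemma~\ref{lem:count} gives $c(u_s^2)=2s+1$. Dropping non-negative terms from~\eqref{eq:gram}, we get
\[
2s+1\ \ge\ \sum_{e=0}^{2s}\ip{u_e}{u_{2s-e}}\ =\ 2s+1+\sum_{e=0}^{2s}\ip{\delta_e}{\delta_{2s-e}}.
\]
If $\delta_e=0$ for all $e<s$, this says $\|\delta_s\|^2\le0$. By induction, $\delta_h=0$.
\end{proof}

\subsection{A monomial that is counted twice}

Let $h=\lfloor(l-3)/2\rfloor$, and let
\[
\pi=\begin{cases}
b_{23}\,a_{34}\,a_{45}\,b_{56}&\text{if $l$ is odd,}\\
b_{29}\,b_{93}\,a_{34}\,a_{45}\,b_{56}&\text{if $l$ is even.}
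\end{cases}
\]
In both cases $\pi$ is a path from $2$ to $6$ of type $(2,\,l-1-2h)$. For $0\le s\le2h$, put
\begin{align*}
u_s&=a_{11}^{k-2}\,b_{12}\,b_{22}^{s}\,\pi\,b_{66}^{2h-s},
& v&=a_{11}\,b_{18}\,b_{88}^{l-3}\,b_{87}\,a_{77}^{k-1}\,b_{76},\\
u_s'&=a_{77}^{k-2}\,b_{76}\,b_{66}^{s}\,\pi\,b_{22}^{2h-s},
& v'&=a_{77}\,b_{78}\,b_{88}^{l-3}\,b_{81}\,a_{11}^{k-1}\,b_{12}.
\end{align*}
The monomials in the first row are proper paths from $1$ to $6$, and those in the second row are proper paths from $7$ to $2$. Lemmas~\ref{lem:half} and~\ref{lem:proper} give
\[
\ip{u_h}{v}=\ip{E_{16}}{v}=1,\qquad \ip{u_h'}{v'}=\ip{E_{72}}{v'}=1.
\]
But $u_hv$ and $u_h'v'$ are different factorizations of the same cycle monomial
\[
w=a_{11}^{k-1}\,b_{12}\,b_{22}^h\,\pi\,b_{66}^h\,b_{67}\,a_{77}^{k-1}\,b_{78}\,b_{88}^{l-3}\,b_{81}.
\]
Each is counted in both orders in~\eqref{eq:gram}, and all other terms are non-negative. Hence $c(w)\ge4$, whereas $c(w)=2$ by Lemma~\ref{lem:count}. \qed

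\section{Proof of Theorem~\ref{th:all}}\label{sec:all}

\subsection{Passing to non-commuting variables}

Put $k=(m-r)/2$ and $l=r/2$. A word has type $(k,l)$ if it has $k$ letters $A$ and $l$ letters $B$, and $U^*$ denotes the reversal of a word $U$.

\begin{lemma}\label{lem:limit}
Let $k,l\ge1$, and suppose that $F_{m,r,n}$ is a sum of squares for every $n$. Then there are vectors $[U]$, indexed by the words of type $(k,l)$, with the following properties.
\begin{enumerate}
\item[(i)] $\ip{[U]}{[V]}=\ip{[U^*]}{[V^*]}$ for all $U$ and $V$.
\item[(ii)] Label the edges of an $m$-cycle with $2k$ letters $A$ and $2l$ letters $B$. For each antipodal pair of vertices that cuts it into two halves of type $(k,l)$, read both halves from the same end to get words $U$ and $V$. The sum of $\ip{[U]}{[V]}$ over these pairs is $1$.
\end{enumerate}
If there is a non-negative certificate for every $n$, then the vectors can be chosen with all $\ip{[U]}{[V]}\ge0$.
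\end{lemma}

\begin{proof}
Take a certificate $G$ for $F_{m,r,n}/m$. As in Lemma~\ref{lem:components}, its monomials have type $(k,l)$. By averaging its Gram matrix, we may assume that $\ip uv$ is invariant under permutations of the indices. Averaging preserves non-negativity. Put $s=m/2$. The implied constants below depend only on $m$.

Let the entries of $A$ and $B$ on and above the diagonal be independent uniform signs. A necklace with non-zero mean uses each variable an even number of times, so it visits at most $s+1$ indices. Hence $\mathbb E\|G\|^2=O(n^{s+1})$. As a function of the signs, a squarefree monomial of degree $s$ is orthogonal to every other monomial of degree $s$. Therefore
\[
\sum_{u\text{ squarefree}}\|g(u)\|^2=O(n^{s+1}).
\]
If $u$ is a disjoint union of $j$ paths without loops, with $s$ edges in all, then the size of its orbit is of order $n^{s+j}$. It follows that
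\begin{equation}\label{eq:decay}
\|g(u)\|^2=O(n^{1-j}).
\end{equation}

Let $H_n(U,V)=\ip uv$, where $u$ and $v$ are loopless paths from $1$ to $2$ with disjoint interiors that spell $U$ and $V$. These numbers are bounded by~\eqref{eq:decay}, so along a subsequence they converge to a matrix $H$. Let $\bar g(U)$ be the average of $g(u)$ over all loopless paths from $1$ to $2$ that spell $U$. Two independent random paths have disjoint interiors with probability $1-O(1/n)$. So $\ip{\bar g(U)}{\bar g(V)}=H_n(U,V)+O(1/n)$, and $H$ is positive semidefinite. Choose vectors $[U]$ with Gram matrix $H$.

Exchanging the indices $1$ and $2$ gives (i). For (ii), apply~\eqref{eq:gram} and Lemma~\ref{lem:count} to a cycle monomial with $m$ edges. By~\eqref{eq:decay}, the factorizations with more than two arcs contribute $O(1/n)$. Finally, if the certificates are non-negative, then so are the entries of $H$.
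\end{proof}

To prove part (b), suppose that $F_{m,r,n}$ is a sum of squares for arbitrarily large $n$, and hence for every $n$. Then $\frac m2\sum_{U,V}\ip{[U]}{[V]}\,U^*V$ is a sum of Hermitian squares. By (i) and (ii), its coefficients on a cyclic class of $N$ words of type $(2k,2l)$ add up to $\frac m2\cdot\frac Nm\cdot2=N$. So it is cyclically equivalent to $S_{m,r}(A,B)$. However, $S_{m,r}(X^2,Y^2)$ is not cyclically equivalent to a sum of Hermitian squares when $k,l\ge3$ and $\max(k,l)\ge5$, or when $k=l=3$, by~\cite[Propositions~2.4 and~2.5]{CDTA}. The same is true when $k=l=4$, by~\cite{CKP}. These cases cover $r_0\ge6$ with $m\ne14$, so (b) follows.

\subsection{The positive cases of part (a)}

By symmetry, assume $r=r_0$. Suppose that $r=2$, or that $r=4$ and $m\equiv2\pmod4$. By~\cite[Lemmas~3.1 and~3.2 and Proposition~3.3]{CDTA}, $S_{m,r}(A,B)$ is cyclically equivalent to a sum $\sum_\nu c_\nu f_\nu^*f_\nu$ in which each $c_\nu$ is a positive integer and each $f_\nu$ is a sum of words in $A$ and $B$. For $r=0$ this is clear. Taking traces,
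\[
F_{m,r,n}=\sum_\nu c_\nu\sum_{i,j}\bigl(f_\nu(A,B)_{ij}\bigr)^2.
\]
The polynomials being squared have non-negative integer coefficients, so this gives a positive semidefinite Gram matrix of non-negative integers. Setting every variable equal to $1$ shows that its entries add up to $\binom mrn^m$.

\subsection{The negative cases of part (a)}

Theorem~\ref{th:nine} covers $r_0\ge6$. It remains to treat $l=2$ with $k\ge2$ even. Suppose there is a non-negative certificate for every $n$, and take the vectors of Lemma~\ref{lem:limit}. By (i), reversal of words extends to an isometry $*$ of their span.

Write $[\alpha,\beta]$ for the vector of $A^\alpha BA^\beta BA^{k-\alpha-\beta}$, and set $[\alpha,\beta]=0$ if $\alpha+\beta>k$. Put
\[
K(x;y,y')=\sum_{\alpha=0}^x\ip{[\alpha,y]}{[x-\alpha,y']}\ \ge0.
\]
For the cyclic word $A^{x_1}BA^{x_2}BA^{x_3}BA^{x_4}B$ with $x_1+\dots+x_4=2k$, property (ii) reads
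\begin{equation}\label{eq:K}
K(x_1;x_2,x_4)+K(x_2;x_1,x_3)=1.
\end{equation}
The second term vanishes when $x_3>k$. So $K(x;y,y')=1$ whenever $x+y+y'<k$.

Write $e_\alpha=[\alpha,0]$. We claim that
\begin{equation}\label{eq:e}
[\alpha,\beta]=e_\alpha\quad\text{whenever }2\alpha+\beta<k.
\end{equation}
Fix $\beta$ and put $\delta_\gamma=[\gamma,\beta]-e_\gamma$. If $2\alpha+\beta<k$, then
\[
\sum_{\gamma=0}^{2\alpha}\ip{\delta_\gamma}{\delta_{2\alpha-\gamma}}
=K(2\alpha;\beta,\beta)-2K(2\alpha;\beta,0)+K(2\alpha;0,0)\le1-2+1=0.
\]
The claim follows by induction on $\alpha$.

For $0\le\alpha<k/2$, put $\theta_\alpha=\ip{e_\alpha}{e_\alpha^*}\ge0$, and let $\theta$ be the sum of these numbers. Since $k$ is even, \eqref{eq:e} gives $[\alpha,1]=e_\alpha$ and $[k-1-\alpha,1]=e_\alpha^*$ for each such $\alpha$. It also gives $[0,k-1]=e_0$ and $[1,k-1]=e_0^*$. We now apply~\eqref{eq:K} to three choices of $(x_1,x_2,x_3,x_4)$.
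\begin{enumerate}
\item For $(0,k,k,0)$, the two terms are $\ip{[0,k]}{e_0}$ and $\ip{e_0^*}{[0,k]}$. They are equal by (i), so $\ip{[0,k]}{e_0}=\frac12$.
\item For $(k-1,0,k,1)$, the second term is $\ip{e_0}{[0,k]}=\frac12$. The first is
\[
\sum_{\alpha<k/2}\bigl(\ip{e_{k-1-\alpha}}{e_\alpha}+\ip{e_\alpha}{e_\alpha^*}\bigr)=\tfrac12K(k-1;0,0)+\theta=\tfrac12+\theta.
\]
Hence $\theta=0$, and in particular $\theta_0=0$.
\item For $(1,k-1,1,k-1)$, the two terms are $2\theta_0$ and $2\theta$. Their sum is $0$, which contradicts~\eqref{eq:K}.
\end{enumerate}
This completes the proof of Theorem~\ref{th:all}. \qed

\section{Concluding remarks}

Our results restrict the sequences of even exponents along which descent could be combined with commutative certificates. For $n\ge9$, no sequence with $r\to\infty$ and $m-r\to\infty$ has certificates of the kind sought in Question~\ref{q:KMZ}. For $n\ge6$, such a sequence can have sums of squares only if, from some point on, one of $r$ and $m-r$ divides the other. The negative results also hold for complex Hermitian matrices, since a certificate for them restricts to real symmetric ones.

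The bound $6\le r\le m-6$ in Theorem~\ref{th:six} cannot be relaxed. If neither of the even numbers $r$ and $m-r$ divides the other and the smaller is less than $6$, then the smaller is $4$ and $m\equiv2\pmod4$. In that case $F_{m,r,n}$ is a sum of squares for every $n$.

Several cases remain open here. We do not know whether the size $6$ is the smallest possible, or whether $F_{14,6,n}$ is a sum of squares for every $n$. Our proofs use the off-diagonal entries of $A$, so they do not settle the variant in~\cite{KMZ} with $A$ diagonal. Finally, when one of $r$ and $m-r$ divides the other, Theorem~\ref{th:all}(b) gives a size that depends on $m$. It would be interesting to know whether a fixed size suffices there as well, particularly for $m=2r$.

\end{document}
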